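\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Testing for geometry in sparse random graphs\\ with an unknown latent distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask in which dimensions a random geometric graph can be told apart from $G(n,p)$ when its latent points are independent samples from an arbitrary, unknown distribution. For $(\log n)/n\le p\le n^{-2/3}$ we show that the threshold is $d=(np)^2$, up to a polylogarithmic factor. If $d\ll(np)^2$, then one polynomial-time test, based on signed quadrilaterals, detects every hard-threshold geometric graph in Euclidean, spherical or hyperbolic space of dimension $d$. If $d\ge(np)^2\log^{110}n$, then some distribution on the sphere produces a geometric graph whose total variation distance from $G(n,p)$ tends to zero. For uniform points on the sphere the exponent is three, and is attained by signed triangles. The change in exponent has two causes: the excess of triangles can be cancelled by the choice of distribution, while a new inequality forces an excess of quadrilaterals for every distribution.
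\end{abstract}

\section{Introduction}

Before embedding a network in a metric space, one would like to know whether its edges carry any trace of geometry. Bubeck, Ding, Eldan and R\'acz \cite{BDER} turned this into a hypothesis testing problem with null hypothesis
\[
H_0:\ G\sim G(n,p).
\]
Their alternative draws $n$ uniform points on $\mathbb S^{d-1}$ and joins those which are close. They introduced the signed triangle statistic, which succeeds up to dimension $(np\log(1/p))^3$ and is now known to be optimal for a wide range of densities.

The latent points of an observed network have no reason to be uniform, and their distribution is not known in advance. We therefore take as the alternative the statement that the graph is geometric, with no further assumption on that distribution.

Let $\mu$ be any probability measure on $\R^d\times\R$. Draw independent points $X_i=(v_i,s_i)$ from $\mu$, and join distinct $i,j\in[n]$ when
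\begin{equation}\label{rule}
\langle v_i,v_j\rangle\ge s_is_j .
\end{equation}
Write $\mathcal G(n,d)$ for the set of all graph laws obtained in this way. Our alternative is
\[
H_1:\ \Law(G)\in\mathcal G(n,d).
\]
At the cost of one extra dimension, \eqref{rule} includes the usual hard-threshold models, with arbitrary latent distributions.
\begin{itemize}
\item For $\langle x,y\rangle\ge t$, on the sphere or in $\R^d$, take $(v,s)=(x,\sqrt t)$ if $t\ge0$. If $t<0$, take $v=(x,\sqrt{-t})$ and $s=0$.
\item For $\|x-y\|_2\le r$, put $a=r^2/2-\|x\|_2^2$ and take $v=(2x,a+1)$, $s=a-1$.
\item For hyperbolic distance at most $r$, write a point of the hyperboloid as $(x_0,x)$ and take $v=(x,\sqrt{\cosh r})$, $s=x_0$.
\end{itemize}

One might expect triangles to remain the right statistic, because two neighbours of a point tend to be close. We show that this intuition fails, even on the sphere. The statistic which survives is the number of \emph{signed quadrilaterals},
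\[
\kappa(G)=\sum_{C}\ \prod_{ij\in C}(A_{ij}-p),
\]
where $A$ is the adjacency matrix and $C$ runs over the $4$-cycles of the complete graph.

\subsection{Related work}

For uniform points on the sphere and constant $p$, the threshold $d\asymp n^3$ was found in \cite{BDER}. Liu, Mohanty, Schramm and Yang \cite{LMSY} showed that signed triangles succeed for $d\ll(np\log(1/p))^3$, and matched this up to logarithms at constant average degree. Exactly matching lower bounds were proved for different ranges of $p$ by Hunter, Milojevi\'c and Sudakov \cite{HMS} and by Du, Mao, Sun, Wu and Xu \cite{DMSWXa,DMSWXb}. The last of these papers covers all $p\to0$ with polynomially growing degree.

Other latent distributions have been treated one family at a time. Examples are log-concave coordinates \cite{BG}, anisotropic Gaussians \cite{EM,BBH} and random intersection graphs \cite{BBN}. We know of no earlier determination of the threshold over all latent distributions in the sparse regime.

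Quadrilaterals are known to outperform triangles once the metric or the connection rule is changed. Bangachev and Bresler \cite{BB} proved this for the $L_\infty$ metric on the torus, and contrasted it with $L_2$ geometry. Huang and Li \cite{HL} found soft dense kernels on the sphere whose triangle signal cancels, and they describe an earlier construction of this kind by Luo. Here the metric and the threshold rule are those of \cite{BDER}, and the cancellation comes from the distribution alone.

The classical distribution-free tools do not reach dimension $(np)^2$. Counting the graphs which can be embedded cannot go beyond dimension $O(np\log n)$. Indeed, when $np\gg\log n$, the graph $G(n,p)$ itself embeds in that dimension with high probability, by the random projection argument of Frankl and Maehara \cite{FM}. Our test must therefore use the fact that the latent points are i.i.d. Forster's rescaling argument for sign-rank \cite{Forster} gives $p^4/d^3$ in place of the right-hand side of \eqref{ineq} below. This agrees with our bound for constant $p$, but loses a factor $d^2$ when $d\le1/p$.

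\subsection{Contributions and content of the paper}

All limits are as $n\to\infty$, and $p$ and $d$ may depend on $n$.

\begin{theorem}\label{main}
\begin{enumerate}[(a)]
\item Let $(\log n)/n\le p\le n^{-2/3}$ and $d/(np)^2\to0$. There is a polynomial-time test, depending only on $n,p,d$, whose error probability tends to $0$ under $H_0$ and uniformly over $H_1$.
\item Let $1/n\le p\le n^{-2/3}$ and $d\ge(np)^2\log^{110}n$. For large $n$ there are a probability measure on $\mathbb S^{d-1}$ and a threshold $t$ with the following property. The graph $G$ which joins independent samples when $\langle X_i,X_j\rangle\ge t$ has edge probability exactly $p$, and
\[
\TV\bigl(G,G(n,p)\bigr)\to0 .
\]
\item Let $n^{-2/3}<p\le1/2$ and $d\log n/n^{2/3}\to0$. Then the conclusion of (a) holds.
\end{enumerate}
\end{theorem}

For $p=n^{-\alpha}$ with $2/3\le\alpha<1$, the critical dimension is thus $n^{2(1-\alpha)+o(1)}$, compared with $n^{3(1-\alpha)+o(1)}$ for uniform points. There is no polynomial gap between efficient and unrestricted tests in this range. We have not optimized the power of the logarithm in (b), and we do not claim that (c) is optimal.

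Parts (a) and (c) rest on a geometric inequality. We identify a kernel with its integral operator on $L^2(\mu)$, so that $\Tr K^4$ is the mean of the product of $K$ around a $4$-cycle.

\begin{theorem}\label{geo}
There is a universal constant $c>0$ with the following property. Let $d\ge1$, let $\mu$ be any probability measure on $\R^d\times\R$, and let $W$ be the indicator of \eqref{rule}. For every $0<p\le1/2$, the kernel $K=W-p$ satisfies
\begin{equation}\label{ineq}
\Tr K^4\ge c\,\min\Bigl\{\frac{p^4}{d},\ \frac{p^2}{d^3}\Bigr\}.
\end{equation}
\end{theorem}

Here $p$ need not be the edge density of $W$. We prove Theorem~\ref{geo} in Section~\ref{s:geo}. The mean of $\kappa$ could be carried by points too rare to be sampled, so the inequality does not yet give a test. Section~\ref{s:test} deals with this.

For part (b) we first prove a general criterion. Throughout, $L=\log n$ and $\lambda=np$. The symbols $\lesssim$ and $O(\cdot)$ hide constants independent of $n,p,d$. Given a function $\omega$ on an abelian group, call a list of points \emph{$J$-separated} if $\omega(x_i-x_{i'})\le J$ for all $i\ne i'$. In our application, $\omega$ counts the coordinates in which two points are tied.

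\begin{theorem}\label{crit}
Let $1/n\le p\le n^{-2/3}$ and $\delta=L^{-30}/\lambda$. For each $n$, let $\Omega$ be a compact abelian group with Haar probability measure. Let $w:\Omega\to\{0,1\}$ and $\omega:\Omega\to[1,\infty)$ be even functions with $\int w=p$. Assume that:
\begin{enumerate}[(H1)]
\item $\int e^{\omega}\lesssim1$;
\item $\int\prod_{i=1}^s w(x-x_i)\,dx=p^s(1+O(\delta J))$ whenever $s\le7$, $1\le J\le1/\delta$, and $x_1,\dots,x_s$ are $J$-separated;
\item $w*w*w(z)=p^3(1+O(\delta^{3/2}))$ for $z=0$, and for all $z$ with $\omega(z)\le L^3$.
\end{enumerate}
Let $G$ join $n$ independent uniform points of $\Omega$ when $w(X_i-X_j)=1$. Then $\TV(G,G(n,p))\to0$.
\end{theorem}

At $z=0$, condition (H3) says that there are almost no excess triangles. We prove Theorem~\ref{crit} in Section~\ref{s:crit}. The proof reveals one vertex at a time and expands the likelihood of its neighbourhood, as in \cite{BBN,LMSY,MWX}. Degree truncation and a self-bounding cavity inequality appear in \cite{DMSWXb}. Our recursion is for a Hellinger distance, so it needs neither spherical harmonics nor hypercontractivity. It also keeps track of the cancellation in (H3).

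In Section~\ref{s:con} we construct a spherical geometry satisfying (H1)--(H3).

\section{Estimates for signed quadrilaterals in an arbitrary geometry}\label{s:geo}

We pair $K$ with a low-rank kernel which has the same signs, as in \cite{Forster}. The kernel is rescaled in $L^1$. Its size is then controlled by the positivity of its first and third moments, a device familiar from linear programming bounds for spherical codes. Below, $\|\cdot\|_r$ is the Schatten norm, and $\E$ integrates each variable against $\mu$.

\begin{proof}[Proof of Theorem~\ref{geo}]
The value of $\Tr K^4$ for the empirical measure of a large sample converges in mean to its value for $\mu$. So we may assume that $\mu$ is uniform on a finite list of points.

For small $\eps>0$, the matrix $M_0=(\langle v,v'\rangle+\eps-ss')$ is positive where $W=1$ and negative where $W=0$. It has at most $d+1$ positive eigenvalues and at most one negative eigenvalue. A symmetric matrix with positive entries has a symmetric doubly stochastic scaling \cite{Sinkhorn}. Hence there is a positive function $a$ such that $M(x,y)=a(x)M_0(x,y)a(y)$ satisfies
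\[
\E_y|M(x,y)|=1\qquad\text{for every }x.
\]
In particular, $M$ has operator norm at most $1$. It has the same inertia as $M_0$, so
\[
M=P-g\otimes g,\qquad P\succeq0,\quad \operatorname{rank}P\le d+1,\quad \E g^2\le1 .
\]

Next we truncate. Put $D(x)=P(x,x)\one\{|g(x)|\le10\}$. Let $B\ge1$ be the least number for which $\beta:=\E\min(D,B)\le B/100$. Then $\mu(D>B)\le1/100$ and $B\le1+100\beta$. Define
\[
\varphi=\one\{|g|\le10\}\min\bigl(1,\sqrt{B/D}\bigr),\qquad M'=\varphi M\varphi,\qquad P'=\varphi P\varphi,
\]
where $B/0=\infty$. Since $\mu(\varphi<1)\le1/50$, we have $\E|M'|\ge1/2$. Moreover $\Tr P'=\beta$, and the bounds $|P'|\le B$ and $|P'-M'|\le100$ hold entrywise. Set
\[
\sigma^2=\E P'(x,y)^2,\qquad u=\E M'(x,y)_+\le1 .
\]
The bound on the rank gives $\beta\le\sqrt{d+1}\,\sigma$.

Both $P'$ and its entrywise cube are positive semidefinite, so both have nonnegative mean. Also $P'\le2M'$ wherever $P'>200$. Therefore
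\[
\E|P'|\le2\E P'_+\lesssim1,\qquad \E|P'|^3\le2\E(P'_+)^3\lesssim1+B^2u .
\]
Cauchy--Schwarz gives $\sigma^4\lesssim1+B^2u\lesssim1+d\sigma^2u$, and so $\sigma^2\lesssim1+du$. By interpolation,
\[
\|M'\|_{4/3}\le\|P'\|_1^{1/2}\|P'\|_2^{1/2}+1=\sqrt{\beta\sigma}+1\lesssim d^{1/4}\sqrt{1+du}.
\]
On the other hand, $\E[KM']=(1-p)\E M'_++p\,\E M'_-\ge(p+u)/4$. H\"older's inequality for Schatten norms now yields
\[
\|K\|_4\gtrsim\frac{p+u}{d^{1/4}\sqrt{1+du}} .
\]
If $du\le1$, this is $\gtrsim p\,d^{-1/4}$. Otherwise $p+u\ge\sqrt{pu}$ shows that it is $\gtrsim\sqrt p\,d^{-3/4}$.
\end{proof}

\section{Proof of Theorem~\ref{main}(a) and (c)}\label{s:test}

Put $\Lambda=n^4\min\{p^4/d,\,p^2/d^3\}$, so that $\Lambda/\lambda^2=\min\{\lambda^2/d,\,n^2/d^3\}$. By the assumptions we can choose $B=B_n$ with $B\lambda^2=o(\Lambda)$, such that $B\to\infty$ in case (a) and $B/L\to\infty$ in case (c).

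Let $h_0=7$ in case (a), and $h_0=20(\sqrt{np^2L}+L)$ in case (c). The test accepts $H_0$ on the event $\mathcal A$ that
\begin{equation}\label{test}
\max_i\deg(i)\le8\lambda,\qquad
\max_{i\ne j}\Bigl|\sum_{l\ne i,j}(A_{il}-p)(A_{lj}-p)\Bigr|\le h_0,\qquad
\kappa(G)\le\lambda\sqrt\Lambda .
\end{equation}

\subsection{Analysis of the test under $G(n,p)$}

The first condition holds with high probability by the Chernoff bound, since $\lambda\ge L$.

In case (a), some pair has seven common neighbours with probability at most $n^2(np^2)^7\to0$. Together with the degree bound, this gives the second condition. In case (c), the second condition follows from Bernstein's inequality.

Finally, $\kappa$ has mean $0$ and variance at most $\lambda^4=o(\lambda^2\Lambda)$. Thus $\P(\mathcal A)\to1$.

\subsection{Removing atypical latent points}

Suppose, for a contradiction, that $\P(\mathcal A)\ge\gamma>0$ for some measures $\mu=\mu_n$ along a subsequence. Constants in the rest of this section may depend on $\gamma$. We attach an independent uniform label to each point, so that $\mu$ has no atoms.

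\begin{lemma}\label{del}
Let $\mathcal E$ be a permutation-invariant event determined by i.i.d.\ points $X_1,\dots,X_n$ with an atomless law $\mu$. If $\P(\mathcal E\mid X_1=x)\le\eps$ for all $x\in F$, then $\P(\mathcal E,\ \text{some }X_i\in F)\le2\sqrt\eps$.
\end{lemma}

\begin{proof}
If $\mu(F)\le1/(n\sqrt\eps)$, use a union bound. Otherwise apply the union bound to a subset of $F$ of exactly this measure. The sample misses that subset with probability at most $e^{-1/\sqrt\eps}\le\sqrt\eps$.
\end{proof}

Call $F$ \emph{removable} if $\sup_{x\in F}\P(\mathcal A\mid X_1=x)\to0$. In that case $\P(\mathcal A,\text{ no }X_i\in F)\ge\gamma/2$ for large $n$. It follows that $\mu(F)\lesssim1/n$, and that the test accepts with probability at least $\gamma/2$ under $\mu(\cdot\mid F^c)$. We may then replace $\mu$ by this conditional measure.

By the degree condition, $\{x:\int W(x,y)\,d\mu(y)>20p\}$ is removable. After removing it,
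\begin{equation}\label{deg}
\int|K(x,y)|\,d\mu(y)\le22p\qquad\text{for all }x .
\end{equation}

Let $K_r$ be the kernel of the $r$th power of the operator $K$, and put $D=nK_2$. Then $|D|\le22\lambda$ and $\int|D(x,z)|\,d\mu(z)\le484np^2$. We claim that
\[
F=\Bigl\{x:\int D(x,z)^2\,d\mu(z)>Bnp^2\Bigr\}
\]
is removable. Put $h=\max\{\sqrt{Bnp^2/2},\,B/968\}$, and note that $h/h_0\to\infty$. Fix $x\in F$. The points $z$ with $|D(x,z)|\le h$ contribute at most $Bnp^2/2$ to the integral. So the set $F_x=\{z:|D(x,z)|>h\}$ has measure at least $B/(968n)$.

Condition on $X_1=x$ and $X_2=z\in F_x$. The sum in \eqref{test} for the pair $\{1,2\}$ has mean $(1-2/n)D(x,z)$. Its variance is $O(|D(x,z)|+np^2)$, by \eqref{deg} and the entrywise identity $K^2=(1-2p)K+p(1-p)$. Chebyshev's inequality bounds the conditional probability of $\mathcal A$ by $O(1/B)$.

Now apply Lemma~\ref{del} to $X_2,\dots,X_n$ and $F_x$. These points hit $F_x$ with probability tending to $1$, which proves the claim.

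Apart from a normalizing factor $1+O(1/n)$, removing $F$ changes $K_2(x,\cdot)$ by a function of squared $L^2$ norm at most $22p\,\mu(F)^2\lesssim p^2/n$. We may therefore assume that, for all $x$,
\begin{equation}\label{reg}
\int|K(x,y)|\,d\mu(y)\lesssim p,\qquad
n^3K_4(x,x)=n^3\int K_2(x,z)^2\,d\mu(z)\lesssim B\lambda^2 .
\end{equation}

\subsection{The variance of $\kappa$ and the conclusion}

Theorem~\ref{geo} applies to the new measure. Thus $s:=n^4\Tr K^4\gtrsim\Lambda$, and $\E\kappa=(1/8+o(1))s$.

Let $Y$ be the product of $K$ around one $4$-cycle. The variance formula for $U$-statistics gives
\[
\operatorname{Var}\kappa\lesssim\sum_{V}n^{8-|V|}\,\E\bigl[\E[Y\mid X_V]^2\bigr],
\]
where $V$ runs over the nonempty sets of vertices of the cycle. We bound each term using \eqref{reg} and $\iint K_2^2=\Tr K^4$.
\begin{itemize}
\item For all four vertices, use $K(x,y)^2\le K(x,y)+2p$. The term is at most $n^4(\|K\|_4+2p)^4\lesssim s+\lambda^4$.
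\item For three vertices, the term is $n^5\iiint K(x,y)^2K(y,z)^2K_2(x,z)^2\lesssim\lambda s$.
\item For two opposite vertices, it is $n^6\iint K_2(x,z)^4\lesssim\lambda^2s$.
\item For two adjacent vertices, it is at most $n^6\iint K_3(x,y)^2\lesssim\lambda^2s$, since $K$ has operator norm $O(p)$.
\item For one vertex, it is $n^7\int K_4(x,x)^2\lesssim B\lambda^2s$.
\end{itemize}
Hence $\operatorname{Var}\kappa=o(s^2)$. With high probability $\kappa\ge s/10\gg\lambda\sqrt\Lambda$, so $\P(\mathcal A)\to0$. This contradiction proves (a) and (c). \qed

\section{Proof of Theorem~\ref{crit}}\label{s:crit}

Put
\[
\eta=L^{-30}=\lambda\delta,\qquad \eps=L^5\eta,\qquad R=\lceil L\rceil .
\]
Since $\delta\ge\eta n^{-1/3}$ and $p\le n^{-2/3}$, we have
\begin{equation}\label{small}
pL^C=o(\delta^{3/2})\quad\text{for every fixed }C,\qquad np^3\le1/n,\qquad (np^2)^3\le1/n .
\end{equation}
We use the first relation freely to absorb error terms.

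A list of points is \emph{generic} if it is $L^3$-separated. By (H1), a uniform $z$ has $\omega(z)>L^3$ with probability $O(e^{-L^3})$. We call quantities of size $e^{-L^3+O(L^2)}$ \emph{negligible}.

Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Recall that $H$ is a metric, and that $H^2$ is convex, subadditive on products, and at most $2\TV$.

\subsection{Adjacency patterns}

Fix a generic list $U=(u_1,\dots,u_m)$ with $1\le m\le R$. Let $X_1,\dots,X_N$ be independent uniform points, where $N\le n$. Let $G$ be their graph, and let $Y$ be the array of adjacencies between these points and $U$. Write $\mathsf B_m$ for the law of $m$ independent Bernoulli$(p)$ variables, viewed as a random subset of $[m]$. Our goal is to prove that
\[
a:=\sup_{N,m,U}H^2\bigl(\Law(G,Y),\ \Law(G)\otimes\mathsf B_m^{\otimes N}\bigr)=o(1/n).
\]

The \emph{pattern} $\pi(x)$ is the set $\{i:w(x-u_i)=1\}$ if this set has at most three elements, and is empty otherwise. Let $\rho$ be the law of the pattern of a uniform point, and put $\Pi=(\pi(X_y))_{y\le N}$. Define
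\[
b:=\sup_{N,m,U}H^2\bigl(\Law(G,\Pi),\ \Law(G)\otimes\rho^{\otimes N}\bigr).
\]

By (H2) and the Bonferroni inequalities,
\[
\rho(S)=p^{|S|}(1+O(\delta L^3))\quad(1\le|S|\le3),\qquad
\rho(\{i\})-\mathsf B_m(\{i\})=O(mp^2\delta L^3).
\]
Sets of size at least four have probability $O(m^4p^4)$, both for the true adjacencies and under $\mathsf B_m$. The mass of the empty set is determined by the other masses. It follows that $H^2(\rho,\mathsf B_m)\lesssim L^8p^2\delta^2$ and $\P(Y\ne\Pi)\lesssim nm^4p^4$. Therefore
\begin{equation}\label{ab}
a\lesssim b+L^8\eta^2/n .
\end{equation}

To bound $b$, define $f(x)\in L^2(\rho)$ by $f(x)(S)=\one\{\pi(x)=S\}/\rho(S)-1$. It has mean zero in $x$ and in $S$, and is bounded by $O(n^3)$. Put
\[
g_z(x)=\langle f(x),f(x+z)\rangle=\frac{\one\{\pi(x)=\pi(x+z)\}}{\rho(\pi(x))}-1,\qquad h(z)=\int g_z .
\]
Let $J(z)$ be the least $J\ge L^3$ for which the $2m$ points $u_i$, $u_i-z$ are $J$-separated. By (H1), the set $\{J(z)>t\}$ has measure $O(L^2e^{-t})$ for $t\ge L^3$.

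\begin{lemma}\label{onept}
If $J(z)\le1/\delta$, then $n|h(z)|\le\eps J(z)/L^3$ and $\int|g_z|\lesssim Lp$. If $x'$ and the $2m$ points above form a generic list, then
\[
n\Bigl|\int w(x-x')g_z(x)\,dx\Bigr|\le\eps p .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be Haar measure for the first assertion, and the measure $w(x-x')\,dx/p$ for the second. Write $J=J(z)$. By (H2), a point with law $\nu$ is adjacent to any given $s\le6$ of the $2m$ points with probability $p^s(1+O(\delta J))$. Consider
\[
1+\int g_z\,d\nu=\sum_S\frac{\nu\{\pi(x)=\pi(x+z)=S\}}{\rho(S)} .
\]
The singletons contribute $mp+O(mp\delta J)$. The sets of size two or three contribute $O(m^2p^2)$. For the empty set, the numerator is $1-2mp+O(mp\delta J)$ and the denominator is $1-mp+O(m^2p^2)$.

Hence $\int g_z\,d\nu=O(mp\delta J)$, which gives both signed estimates. The bound on $\int|g_z|$ follows because the negative part of $g_z$ is $\one\{\pi(x)\ne\pi(x+z)\}$.
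\end{proof}

The next lemma is the only place where (H3) is used.

\begin{lemma}\label{edge}
The tensor $\Delta=\iint w(x-x')\,f(x)\otimes f(x')\,dx\,dx'$ satisfies $n^2\|\Delta\|^2/p\lesssim L^2\eta^3/n$.
\end{lemma}

\begin{proof}
We have $\|\Delta\|^2=\sum_{S,S'}\Gamma(S,S')^2/(\rho(S)\rho(S'))$, where
\[
\Gamma(S,S')=\P\bigl(\pi(x)=S,\ \pi(x')=S',\ w(x-x')=1\bigr)-p\rho(S)\rho(S').
\]
The rows and columns of $\Gamma$ sum to zero, and $\rho(\emptyset)\ge1/2$. By Cauchy--Schwarz, it suffices to bound the terms with $S,S'\ne\emptyset$.

Outside a negligible set of $x$, the list $(U,x)$ is generic. Conditioning on $x$ and applying (H2) gives $|\Gamma(S,S')|\lesssim p\rho(S)\rho(S')\delta L^3$. So the terms with $|S|+|S'|\ge3$ contribute $O(L^9p^5\delta^2)=O(p^4\delta^3)$.

For singletons, the same conditioning shows that the requirement of no further neighbours in $U$ changes the probability by $O(mp^4)$. Therefore
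\[
\Gamma(\{i\},\{i'\})=w*w*w(u_i-u_{i'})-p^3+O(mp^4)=O(p^3\delta^{3/2}).
\]
Altogether $\|\Delta\|^2\lesssim L^2p^4\delta^3$, as required.
\end{proof}

\subsection{Expanding the likelihood}

Translating all the $X_y$ by one element of $\Omega$ preserves their law and their graph. So the conditional density of $\Pi$ given $G$, with respect to $\rho^{\otimes N}$, is $\E[\ell\mid G]$, where
\[
\ell=\int\bigotimes_{y\le N}\bigl(1+f(X_y+z)\bigr)\,dz=\sum_{T\subseteq[N]}\Phi_T,\qquad
\Phi_T=\int\bigotimes_{y\in T}f(X_y+z)\,dz .
\]
The terms $\Phi_T$ lie in fixed, mutually orthogonal subspaces of $L^2(\rho^{\otimes N})$. Also $\Phi_\emptyset=1$, and $\Phi_T=0$ when $|T|=1$.

Let $G_T$ be the graph induced on $T$. For any function $\psi$, translation invariance gives
\begin{equation}\label{second}
\E\bigl[\|\Phi_T\|^2\psi(G_T)\bigr]=\int\E\Bigl[\psi(G_T)\prod_{y\in T}g_z(X_y)\Bigr]dz .
\end{equation}
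In particular, $\E\|\Phi_T\|^2=\int h^{|T|}$.

\begin{lemma}\label{trunc}
For every $N,m,U$ as above,
\[
H^2\bigl(\Law(G,\Pi),\ \Law(G)\otimes\rho^{\otimes N}\bigr)\lesssim n^{-2}+\sum_{r=2}^{\min(R,N)}n^r\,\E\bigl\|\E[\Phi_{[r]}\mid G]\bigr\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\ell_R=\sum_{|T|\le R}\Phi_T$. Let $\ell'$ be $\ell$ multiplied by the indicator that at most $\lambda L^3$ patterns are nonempty. The Chernoff bound gives $\E\|\ell-\ell'\|_{L^1}\le e^{-L^3}$. Since $|\ell_R|\le e^{O(L^2)}$, we have $\E\langle\ell',\ell_R\rangle=\E\|\ell_R\|^2$ up to a negligible error.

Next,
\[
\E\|\ell'\|^2=\int\sum_{(S_y)}\ \prod_{y\le N}\frac{\P(\pi(x)=\pi(x+z)=S_y)}{\rho(S_y)}\,dz,
\]
where the sum is over lists with at most $\lambda L^3$ nonempty entries. The integrand is at most $(1+h(z))^N$. It is also at most $\max\prod_y\rho(S_y)^{-1}\le e^{O(\lambda L^4)}$.

The set $\{J>1/\delta\}$ has measure $O(L^2e^{-\lambda L^{30}})$. So it contributes negligibly to $\E\|\ell'\|^2$ and to $\E\|\ell_R\|^2$. Up to negligible errors, Lemma~\ref{onept} now gives
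\[
\E\|\ell'-\ell_R\|^2\le\sum_{r>R}\binom Nr\int_{J\le1/\delta}|h|^r\le\sum_{r>R}\eps^r\int e^{J/L^3}\lesssim n^{-2}.
\]

Write bars for conditional expectations given $G$. Pointwise,
\[
\bigl(\sqrt{\bar\ell}-1\bigr)^2\le2(\bar\ell-\bar\ell')+4(\bar\ell'-\bar\ell_R)^2+4(\bar\ell_R-1)^2 .
\]
Integrate this. Use Jensen's inequality for the middle term, and orthogonality and exchangeability for the last.
\end{proof}

\subsection{The information carried by the edges outside $T$}

\begin{lemma}\label{hel}
Let $V,Z$ be random variables, where $Z$ takes finitely many values. Let $\Psi(V)$ be a bounded, centred vector in a Hilbert space. For any law $P_0$, put $\alpha(v)=H^2(\Law(Z\mid V=v),P_0)$. Then
\[
\E\|\E[\Psi\mid Z]\|^2\le8\,\E\bigl[\|\Psi\|^2\bigl(\alpha(V)+\E\alpha(V)\bigr)\bigr].
\]
\end{lemma}

\begin{proof}
For a value $\zeta$ of $Z$, put $q=\sqrt{\P(Z=\zeta\mid V)}$ and $\bar q=\sqrt{\P(Z=\zeta)}$. Since $\E\Psi=0$,
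\[
\|\E[\Psi q^2]\|^2=\|\E[\Psi(q-\bar q)(q+\bar q)]\|^2\le4\bar q^2\,\E\bigl[\|\Psi\|^2(q-\bar q)^2\bigr].
\]
Divide by $\bar q^2$ and sum over $\zeta$. The triangle inequality and convexity give
\[
H^2\bigl(\Law(Z\mid V),\Law(Z)\bigr)\le2\alpha(V)+2\E\alpha(V),
\]
which finishes the proof.
\end{proof}

Fix $T$ with $2\le r=|T|\le R$, and write $\Phi=\Phi_T$. Let $Z$ be the graph $G$ with the pairs inside $T$ hidden. Given a generic value of $X_T$, the law of $Z$ is one of the laws in the definition of $a$, with $X_T$ in the role of $U$.

Apply Lemma~\ref{hel} conditionally on $G_T$, with $V=X_T$ and $\Psi=\Phi-\E[\Phi\mid G_T]$. Take $P_0$ to be the product law in the definition of $a$. Then $\alpha\le a$ on generic lists. The other lists contribute negligibly, because $\|\Phi\|\le e^{O(L^2)}$. By Lemma~\ref{onept}, $n^r\E\|\Phi\|^2\le\eps^r$ up to a negligible error. Hence, again up to a negligible error,
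\begin{equation}\label{outside}
n^r\E\|\E[\Phi\mid G]\|^2\lesssim\eps^ra+n^r\E\|\E[\Phi\mid G_T]\|^2 .
\end{equation}

\subsection{The information carried by the edges inside $T$}

\begin{lemma}\label{inside}
For $2\le r\le R$, we have $n^r\E\|\E[\Phi\mid G_T]\|^2\lesssim r^8L^3\eps^{r/2}/n$.
\end{lemma}

\begin{proof}
Apply \eqref{second} to the indicator that $G_T$ contains a fixed union $F$ of disjoint stars. Non-generic configurations contribute negligibly. Integrate the leaves first, and attach a factor $n$ to each vertex. By Lemma~\ref{onept}, a leaf costs at most $\eps p$, a centre costs $O(L\lambda)$, and an isolated vertex costs at most $\eps$. With \eqref{small}, this gives
\begin{equation}\label{stars}
n^r\E\bigl[\|\Phi\|^2;\,G_T\supseteq F\bigr]\lesssim L^3\eps^{r/2}\times
\begin{cases}
np^2&\text{if $F$ is one edge},\\
1/n&\text{if $F$ is a two-edge path or three disjoint edges}.
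\end{cases}
\end{equation}

Now write
\[
\E\|\E[\Phi\mid G_T]\|^2=\sum_F\frac{\|\E[\Phi;\,G_T=F]\|^2}{\P(G_T=F)} .
\]
If $F$ is not a matching with at most two edges, then it contains a two-edge path or three disjoint edges. By Jensen's inequality and \eqref{stars}, all such $F$ together contribute $O(r^6L^3\eps^{r/2}n^{-r-1})$.

There are at most $r^4$ remaining graphs $F$. Adding an edge to any of them produces a forest, and the edges of a forest are independent. So
\[
\P(G_T\supsetneq F)\le r^2p^{|F|+1},\qquad \P(G_T=F)\ge p^{|F|}/2 .
\]
Split $\one\{G_T=F\}=\one\{G_T\supseteq F\}-\one\{G_T\supsetneq F\}$. For the second part, Cauchy--Schwarz and \eqref{stars} give
\[
\frac{\|\E[\Phi;\,G_T\supsetneq F]\|^2}{\P(G_T=F)}\le2r^2p\,\E\bigl[\|\Phi\|^2;\,G_T\ne\emptyset\bigr]\lesssim r^4L^3\eps^{r/2}n^{-r-1}.
\]

For the first part, translation invariance and $\int f=0$ show that $\E[\Phi;\,G_T\supseteq F]$ vanishes unless $F$ covers $T$. In that case $r\in\{2,4\}$, and the expectation is $\Delta^{\otimes r/2}$. Lemma~\ref{edge} bounds its contribution by $O(n^{-r}(L^2\eta^3/n)^{r/2})$, which is small enough.
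\end{proof}

\subsection{Concluding the proof}

Lemma~\ref{trunc}, \eqref{outside} and Lemma~\ref{inside} give $b\lesssim\eps^2a+L^3\eps/n$. Substituting this in \eqref{ab} yields $a=o(1/n)$.

It remains to pass from single vertices to the whole graph, by a standard martingale argument. Let $G_N$ be the graph on the first $N$ points. Let $H_N$ be the Hellinger distance between $\mathsf B_N$ and the conditional law, given $G_N$, of the neighbourhood of vertex $N+1$. Taking $m=1$ and averaging over $u_1$ shows that $\E H_N^2\le a$.

Let $Z_N^2$ be the probability of the observed $G_N$ under $G(N,p)$, divided by its probability under the geometric law. Under the geometric law, $Z_N^2$ is a supermartingale with $Z_1=1$, and
\[
\E[Z_{N+1}\mid G_N]=Z_N(1-H_N^2/2).
\]
Fix $t>1$. Let $\tau$ be the first $N<n$ with $Z_N>t$ or $\sum_{i\le N}H_i^2>t^{-2}$, and let $\tau=n$ if there is none. Then
\[
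\E Z_\tau\ge1-1/t,\qquad \E Z_\tau^2\le1,\qquad \P(\tau<n)\le t^{-2}+t^2na .
\]
It follows that $\E Z_n\ge1-1/t-\sqrt{t^{-2}+t^2na}$. Letting $n\to\infty$ and then $t\to\infty$, we find that the Hellinger affinity $\E Z_n$ tends to $1$. Thus $\TV(G,G(n,p))\to0$. \qed

\section{A spherical geometry without excess triangles}\label{s:con}

We now prove Theorem~\ref{main}(b). The points will be random words, adjacent when they agree in enough positions. This rule alone produces too many triangles. However, the number of agreements is an integer, and most edges lie exactly at the threshold. A very small perturbation of the inner product can therefore delete a constant fraction of the edges. We use this freedom to create negative eigenvalues, whose cubes cancel those of the positive ones.

\subsection{The construction}

Put $Q_0=\lceil\lambda L^{50}\rceil$, $Q_1=\lceil L^4\rceil$ and $Q=Q_0Q_1$. Note that $1/Q_0\le\delta L^{-20}$. Let $k$ be the least integer with $\P(\Bin(Q,1/Q)\ge k)\le p$. Then $k\to\infty$. Since $\P(\Bin(Q,1/Q)\ge i)\le1/i!$, we also have $k\le L/2$ for large $n$.

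Let $\Sigma=\Z_{Q_0}\times\Z_{Q_1}$. For integers $Q\le q\le2Q$ and $0\le q'\le Q_0$, set
\[
\Omega=\Sigma^{q+q'}\times\R/\Z .
\]
The first $q$ coordinates are \emph{plain} and the next $q'$ are \emph{special}. We write $z_\circ$ for the circle coordinate.

Define a subgroup $E_a\subset\Sigma$ by $E_a=\{0\}$ for plain $a$, and $E_a=\{0\}\times\Z_{Q_1}$ for special $a$. Coordinate $a$ of $z$ is \emph{active} if $z_a\in E_a$, and is a \emph{match} if $z_a=0$. Its \emph{status} records whether it is inactive, a match, or active without being a match. The probabilities $e_a=|E_a|/Q$ satisfy $e_a\le1/Q_0$ and $\sum_ae_a\le3$.

Let $M$ be the number of matches of $z$. For $\beta\in[0,1]$, define
\begin{align*}
w_1&=\one\{M=k\text{ and no special coordinate is active}\},\\
w_0&=\one\{M>k\}+w_1,\\
w&=w_0-w_1\one\{|z_\circ-1/2|<\beta/2\}.
\end{align*}
Let $\omega(z)$ be one plus the number of active coordinates. Then (H1) holds.

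\begin{lemma}\label{embed}
There are a map $\iota$ from $\Omega$ to the unit sphere of $\R^{3Q^2+2}$ and a number $t$ such that $w(x-y)=\one\{\langle\iota(x),\iota(y)\rangle\ge t\}$.
\end{lemma}

\begin{proof}
For $z=x-y$, consider the kernel
\[
M(z)-\frac1{2Q}\,\#\{\text{active special coordinates of }z\}+\frac1{8Q}\cos(2\pi z_\circ).
\]
A plain coordinate contributes the identity matrix on $\Sigma$. A special coordinate contributes the identity minus a matrix of norm $Q_1/(2Q)\le1$. So the kernel is positive semidefinite, of rank at most $(q+q')Q+2$. Its diagonal is constant, and it is at least $k-\cos(\pi\beta)/(8Q)$ exactly when $w(z)=1$. Take a Gram representation and normalize it.
\end{proof}

For large $n$ we have $3Q^2+2\le\lambda^2L^{110}$. It therefore suffices to choose $q,q',\beta$ so that $\int w=p$ and (H2), (H3) hold.

Write $p_0=p_0(q,q')=\int w_0$. The ratio
\[
\frac{\P(M=i-1)}{\P(M=i)}=\frac{i(Q-1)}{q+q'-i+1}
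\]
is at least $i/4$, and is at most $2i\le L$ when $i\le k$. Also $kq'/q\to0$ and $(1-1/Q_0)^{q'}\ge1/4$. Consequently, uniformly in $q,q'$ and $i\ge0$,
\begin{equation}\label{tail}
p_0\asymp\int w_1\asymp\P(M=k),\qquad \P(M>k)=o(p_0),\qquad \P(M\ge k-i)\lesssim L^ip_0 .
\end{equation}

\subsection{Cancelling the triangles}

For a character $\chi$ of $\Sigma^{q+q'}$, let $|\chi|$ be the number of coordinates on which it is nontrivial. By \eqref{tail}, the probability that $w_0=1$ and $i$ given coordinates are active is $O(p_0(L/Q_0)^i)$.

Given all the statuses, the coordinates are independent. On an inactive coordinate, a nontrivial character has conditional mean of modulus at most $2/Q_0$. Expanding $\prod_a(\one\{a\text{ active}\}+2/Q_0)$ over the support of $\chi$, we obtain
\begin{equation}\label{four}
|\widehat w_0(\chi)|+|\widehat w_1(\chi)|\lesssim p_0(2L/Q_0)^{|\chi|}.
\end{equation}
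There are at most $(3Q^2)^i$ characters with $|\chi|=i$. Hence
\begin{equation}\label{high}
\sum_{|\chi|\ge1}(2L/Q_0)^{3|\chi|}\lesssim\frac{L^{11}}{Q_0},\qquad
\sum_{|\chi|\ge2}(2L/Q_0)^{3|\chi|}\lesssim\frac{L^{22}}{Q_0^2}.
\end{equation}

The characters with $|\chi|=1$ can be computed exactly. Conditionally on $w_0=1$, let $\alpha_0$ be the probability that a given plain coordinate is a match. Let $\alpha_1$ and $\alpha_2$ be the conditional probabilities that a given special coordinate is active and is a match, respectively. Then $\widehat w_0(\chi)/p_0$ takes the three values
\[
\theta_0=\alpha_0-\frac{1-\alpha_0}{Q-1},\qquad
\theta_1=\alpha_1-\frac{1-\alpha_1}{Q_0-1},\qquad
\theta_2=\alpha_2-\frac{\alpha_1-\alpha_2}{Q_1-1}.
\]
The first occurs on plain coordinates. On a special coordinate $a$, the second occurs for characters trivial on $E_a$, and the third for the others. The sum of the cubes of all these coefficients is
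\[
\Theta(q,q')=q(Q-1)\theta_0^3+q'(Q_0-1)\theta_1^3+q'(Q-Q_0)\theta_2^3 .
\]

\begin{lemma}\label{tune}
There are $q,q'$ with $p\le p_0\le p(1+O(L/Q_0))$ and $|\Theta|\lesssim L^{12}/Q_0^2$.
\end{lemma}

\begin{proof}
First consider the effect of adding one coordinate. This changes $w_0$ only if the new coordinate is active and the old ones have at least $k-1$ matches. By \eqref{tail}, the relative change in $p_0$ is at most $\xi:=CL/Q_0$, for a constant $C$.

In the same way, each $\alpha_i$ changes by $O(L^2/Q_0^2)$, and hence so does each $\theta_i$. Since $|\theta_i|\lesssim L/Q_0$, the change in $\Theta$ is $O(L^{12}/Q_0^2)$.

Adding a plain coordinate increases $p_0$. Adding a special coordinate decreases it: the gain is at most $\P(M\ge k)/Q$, and the loss is $(1/Q_0-1/Q)\int w_1$.

By the choice of $k$, we have $p_0(Q,0)\le p$. For every $q'$,
\[
p_0(2Q,q')\gtrsim2^k\,\P(\Bin(Q,1/Q)=k)\gtrsim2^kp/k\gg p .
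\]
Start from $(q,0)$, where $q\ge Q$ is least with $p_0\ge p$. At each step, increase $q$ if $p_0<p(1+2\xi)$, and increase $q'$ otherwise. Along this path $p\le p_0\le p(1+4\xi)$ and $q\le2Q$. So the path reaches $q'=Q_0$, where we stop.

At the start, $w_0$ is an increasing function of the matches. Thus $\alpha_0\ge1/Q$, and $\Theta\ge0$.

At the end, note that an edge with an active special coordinate has more than $k$ matches. Therefore
\[
\alpha_1p_0\le\frac{\P(M>k)}{Q_0}+\frac{\P(M\ge k)}{Q}=o(p_0/Q_0),
\]
and so $\theta_1\le-1/(2Q_0)$. By \eqref{tail}, both $\theta_0\le\alpha_0$ and $\theta_2\le\alpha_2$ are at most $O(L/Q)$. It follows that
\[
\Theta\le O(L^3/Q)-\frac{Q_0-1}{8Q_0^2}<0 .
\]
Choose a point of the path at which $\Theta$ changes sign.
\end{proof}

Fix these $q,q'$, and put $\beta=(p_0-p)/\int w_1\lesssim L/Q_0$. Then $\int w=p$.

\begin{lemma}\label{H3}
Condition (H3) holds.
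\end{lemma}

\begin{proof}
We must bound $\sum\widehat w(\chi)^3\chi(z)/p^3$, where the sum is over the nontrivial characters of $\Omega$.

The Fourier coefficients of an arc of length $\beta$ have modulus at most $\beta$, and their squared moduli sum to $\beta$. By \eqref{four} and \eqref{high}, the characters which are nontrivial on the circle therefore contribute $O(\beta^2)$.

For the other characters,
\[
\frac{\widehat w(\chi)}p=\frac{\widehat w_0(\chi)}{p_0}+O\bigl(\beta(2L/Q_0)^{|\chi|}\bigr).
\]
By \eqref{high}, the sum equals $\sum_{|\chi|=1}(\widehat w_0(\chi)/p_0)^3\chi(z)$, up to an error $O(L^{22}/Q_0^2)$.

At $z=0$, this last sum is $\Theta$. In general, an inactive coordinate contributes $-\theta_0^3$ or $-\theta_1^3$, and an active coordinate contributes $O(Q(L/Q_0)^3)$. If $\omega(z)\le L^3$, the total is $O(L^{10}/Q_0^2)$. Since $L^{22}/Q_0^2\le\delta^2$, the lemma follows.
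\end{proof}

\subsection{Common neighbourhoods}

\begin{lemma}\label{H2}
Condition (H2) holds.
\end{lemma}

\begin{proof}
The circle coordinate changes the integral in (H2) by a factor in $[1-7\beta,1]$. Also $p_0=p(1+O(\beta))$ and $\beta\lesssim\delta$. So it suffices to prove (H2) for $w_0$ and $p_0$.

Call coordinate $a$ \emph{tied} if it is active for some $x_i-x_{i'}$ with $i\ne i'$. There are at most $21J$ tied coordinates. On every other coordinate, the cosets $x_{i,a}+E_a$ are disjoint.

We compare two experiments. The first records the statuses of $x-x_1,\dots,x-x_s$ for one uniform point $x$. The second uses an independent uniform point for each $i$. Let $\mathcal E$ be the event that $w_0=1$ for all $s$ differences. In the second experiment, $\P(\mathcal E)=p_0^s$.

Call a record \emph{simple} if no tied coordinate is active, no coordinate is active for two indices, and at most $L^2$ coordinates are active. Consider the ratio of the probabilities of a simple record in the two experiments. An untied inactive coordinate contributes the factor $(1-se_a)/(1-e_a)^s=1+O(e_a^2)$. Every other coordinate contributes $1+O(1/Q_0)$. The ratio is thus $1+O((J+L^2)/Q_0)$.

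To handle the other records, we claim that in both experiments
\begin{equation}\label{all}
\P(\text{all $s$ differences have at least $k-1$ matches})\lesssim L^7p_0^s .
\end{equation}
For the second experiment this is \eqref{tail}. In the first, let $V$ count the tied coordinates at which some match occurs. On an untied coordinate, the $s$ match events are mutually exclusive. So the numbers of matches on untied coordinates are negatively associated \cite{DR}, and the probability that all of them exceed given levels is at most the product of the individual probabilities. By \eqref{tail}, the left-hand side of \eqref{all} is $O(p_0^s\,\E L^{7(1+V)})$. Finally, $\E L^{7V}\le\exp(147JL^7/Q)\lesssim1$. This proves \eqref{all}.

A coordinate $a$ violates one of the first two requirements of simplicity with probability $O(e_a)$ if it is tied, and $O(e_a^2)$ if it is not. These probabilities sum to $O(J/Q_0)$. On $\mathcal E$, the other coordinates must supply at least $k-1$ matches for each $i$, and they are independent of coordinate $a$. So such records contribute $O(JL^7p_0^s/Q_0)$ to $\P(\mathcal E)$.

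More than $L^2$ coordinates are active with probability at most $(21e/L^2)^{L^2}\le p^7/Q_0$. Altogether, in the first experiment,
\[
\P(\mathcal E)=p_0^s\bigl(1+O(JL^7/Q_0)\bigr)=p_0^s\bigl(1+O(\delta J)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Take the image of Haar measure under the map $\iota$ of Lemma~\ref{embed}, viewed as a measure on $\mathbb S^{d-1}$. Its geometric graph is the graph defined by $w$, and has edge probability $p$. We noted (H1) above, and (H2) and (H3) are Lemmas~\ref{H2} and~\ref{H3}. Theorem~\ref{crit} completes the proof.
\end{proof}

\end{document}
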